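# Attaining the Cramér–Rao Bound at Every Noise Level for Functions of a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function $g(\mu)$ is estimated from one observation $z=\mu+\sigma\xi$, where $\xi$ is standard Gaussian. We ask when the asymptotic variance $\sigma^2g'(\mu)^2$ bounds the risk of some estimator for all $\mu$ and all $\sigma$. We prove that it does whenever $|g'|$ is log-convex. It suffices to maximize the likelihood multiplied by $|g'|^{-c}$ and to substitute the result in $g$. The same holds for every $L_p$ loss, and we find the exact range of valid exponents $c$. As a consequence we obtain strong-minimax estimators of all negative powers of $\mu$, which Golubev and Zimolo found numerically for $1/\mu$ and $1/\mu^2$. We also determine how accurately $\sigma$ must be known, and characterize the functions for which the bound is attainable up to a constant factor.

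**Keywords:** delta method, strong-minimax estimation, penalized likelihood, log-convexity, nuisance design.

**Mathematics Subject Classification:** Primary 62C20; secondary 62F10, 62J05.

## 1. INTRODUCTION

Let $g$ be a known function on an open interval $I\subset\mathbb R$. We wish to estimate $g(\mu)$ from

$$z=\mu+\sigma\xi,\qquad \mu\in I, \tag{1}$$

where $\xi$ is standard Gaussian. As $\sigma\to0$, efficient estimators have variance $\sigma^2g'(\mu)^2$ to first order. Our question is for which $g$ this approximation is a true inequality. That is, we look for an estimator $\hat g$, depending on $\sigma$, such that

$$\mathbf E_\mu[\hat g(z)-g(\mu)]^2\le\sigma^2g'(\mu)^2\qquad\text{for all }\mu\in I, \tag{2}$$

however large $\sigma$ is. If $g$ is not affine, no unbiased estimator has this property, and the risk of $g(z)$ may be infinite.

The question comes from ill-posed linear models with a nuisance design,

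$$Y_k=b(\mu_k)\theta_k+\epsilon\xi_k,\qquad z_k=\mu_k+\sigma\xi_k',\qquad k=1,\dots,n, \tag{3}$$

where all noise variables are independent standard Gaussian. To recover $\theta_k$, one multiplies $Y_k$ by an estimate of $g(\mu_k)=1/b(\mu_k)$. The two resulting error terms are controlled by (2) and by

$$\mathbf E_\mu\hat g(z)^2\le g(\mu)^2\qquad\text{for all }\mu\in I. \tag{4}$$

Golubev and Zimolo [7] introduced this pair of conditions for $g(\mu)=1/\mu$ and $g(\mu)=1/\mu^2$ under the name of strong minimaxity. They checked by computer that a likelihood with a logarithmic penalty yields such estimators. We show that the reason is the log-convexity of $|g'|$, and that no other feature of these two functions is needed for (2).

Apart from [7], the cases of (2) known to us are elementary or concern linear functions. Linear $g$ on a restricted parameter set is treated in [11] and [8]. For $g(\mu)=e^{\mu}$, inequality (2) follows by computing the risk of the log-normal estimator in [15]. The uniform improvements of the Cramér–Rao bound in [4] are realized by shrinking an efficient unbiased estimator, which does not exist for a nonlinear $g$ in (1). The unbiased estimator of $1/\mu$ even has infinite variance [1].

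For general smooth functions, the available results are asymptotic expansions, as in [13], or risk bounds with remainder terms or unspecified constants, as in [12] and [3]. The latter cover much more general models. Penalties of the type used below are known as a means of asymptotic bias reduction [5], [9]. The new point here is a bound with the exact constant and no remainder, valid over an infinite-dimensional class of functions.

## 2. MAIN RESULTS

Throughout, $\varphi$ is the standard Gaussian density, $\bar\Phi(x)=\mathbf P\{\xi>x\}$, $x_+=\max(x,0)$, $p\ge1$, and $m_p=\mathbf E|\xi|^p$. The derivative of a convex function means its right derivative.

### 2.1. Penalized Plug-in Estimation

**Definition 1.** The class $\mathcal G$ consists of the continuously differentiable functions $g$, each defined on some open interval $I$, such that $g'$ does not vanish and $\psi=\log|g'|$ is convex.

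Equivalently, the asymptotic standard error $\sigma|g'|$ is a convex function of the estimand $g$. Mixtures of exponentials are log-convex, so $\mathcal G$ contains all nonconstant completely monotone functions and Bernstein functions. It also contains $\log\mu$, $\tan\mu$, $\arcsin\mu$, the logit and the probit.

We start with a lower bound.

**Lemma 1.** *Let $g\in\mathcal G$, let $I$ be unbounded above, and let $\psi'(\mu)\to0$ as $\mu\to\infty$. Then for every $\sigma>0$ and every estimator $\tilde g$,*

$$\sup_{\mu\in I}\,|g'(\mu)|^{-p}\,\mathbf E_\mu|\tilde g(z)-g(\mu)|^p\ge m_p\sigma^p.$$

*Proof.* Write the supremum as $(C\sigma)^p$ and fix $L,\eta>0$. For large $\nu$ we have $|g'(\nu+\sigma h)/g'(\nu)-1|\le\eta$ for all $|h|\le L$. Under $\mu=\nu+\sigma h$, the statistic $[\tilde g-g(\nu)]/[\sigma g'(\nu)]$ therefore estimates $h$ with $L_p$ error at most $C(1+\eta)+\eta L$.

Letting $\eta\to0$, we see that $C^p$ is at least the minimax risk for estimating $h\in[-L,L]$ from $h+\xi$ under the loss $|\cdot|^p$. It is classical that this risk tends to $m_p$ as $L\to\infty$; see [10, Chapter II]. □

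For $c>0$ define

$$\hat\mu_c(z)=\arg\min_{\nu}\Big\{\frac{(z-\nu)^2}{2\sigma^2}+c\,\psi(\nu)\Big\},\qquad \hat g_c(z)=g(\hat\mu_c(z)). \tag{5}$$

The minimum is taken over the closure of $I$, with $\psi$ and $g$ extended by their limits. It is unique. It can lie at an endpoint only if $\psi$, and hence $g$, is finite there.

The choice $c=1$ is Jeffreys' penalty for the parameter $g(\mu)$, and $c=1/2$ is the bias-reducing penalty of [9]. For negative powers of $\mu$, (5) gives the penalized estimators of [7].

**Theorem 1.** *Let $p\ge1$ and $c>0$. The inequality*

$$\mathbf E_\mu|\hat g_c(z)-g(\mu)|^p\le m_p\,\sigma^p|g'(\mu)|^p \tag{6}$$

*holds for all $g\in\mathcal G$, all $\mu\in I$ and all $\sigma>0$ if and only if*

$$\frac p2\le c\le c_p\stackrel{\rm def}{=}\frac{p+1}2+\sqrt{\frac{p+1}6}. \tag{7}$$

*In particular, (2) holds on all of $\mathcal G$ when $1\le c\le(3+\sqrt2)/2$.*

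Under (7) and the assumptions of Lemma 1, $\hat g_c$ is thus exactly minimax at each noise level.

The proof shows that exponential functions are the least favorable members of $\mathcal G$ (Lemmas 2 and 3), and then bounds their risk (Lemma 4). We use the functions

$$G_s(u)=\int_0^ue^{sv}\,dv,\qquad q_s(u)=e^{-su}\frac{\partial G_s(u)}{\partial s}=\frac{e^{-su}-1+su}{s^2},$$

with $q_0(u)=u^2/2$. For $y\ge0$, $w>0$ and $b,s\in\mathbb R$, put

$$\rho(u)=p[y+wG_s(u)]^{p-1}\varphi(b+u)$$

and

$$\begin{aligned}H(y,w,b,s)&=\int_0^\infty p[y+wG_s(u)]^{p-1}we^{su}\,\bar\Phi(b+u)\,du\\&=\int_0^\infty\big\{[y+wG_s(u)]^p-y^p\big\}\varphi(b+u)\,du.\end{aligned} \tag{8}$$

Differentiating the first line in $b$ and the second in $s$ gives, at $b=a+cs$,

$$\frac{d}{ds}H(y,w,a+cs,s)=wD,\qquad D=\int_0^\infty\rho(u)e^{su}[q_s(u)-c]\,du. \tag{9}$$

Finally, let

$$R(s)=H(0,1,cs,s)=\int_0^\infty G_s(u)^p\varphi(cs+u)\,du.$$

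**Lemma 2.** *Let $c\ge p/2$. If $b\ge cs_+$, then $D\le0$, and if $b>cs_+$, then $D<0$. In particular, $R$ is nonincreasing on $[0,\infty)$.*

*Proof.* Let $\omega(u)=\rho(u)e^{su}$ and $\chi(u)=q_s(u)/u>0$. Since $y\ge0$ and $b\ge ps_+/2$,

$$\frac{\omega'}{\omega}=\frac{(p-1)we^{su}}{y+wG_s}+s-b-u\le\frac{(p-1)e^{su}}{G_s}+s-\frac p2s_+-u.$$

The inequality is strict if $b>cs_+$. The product $\chi\omega$ vanishes at $0$ and at $\infty$, so $\int_0^\infty(\chi\omega)'\,du=0$. Hence

$$\int_0^\infty\omega q_s\,du\le\int_0^\infty\omega B\,du,\qquad B=\chi'+(p-1)\frac{\chi e^{su}}{G_s}+\Big(s-\frac p2s_+\Big)\chi,$$

again strictly if $b>cs_+$. It remains to show that $B\le p/2$.

Put $A_j=\int_0^1\tau^je^{-su\tau}d\tau$ for $j=0,1$. Then

$$q_s=u^2(A_0-A_1),\qquad q_s'=e^{-su}G_s=uA_0,\qquad sq_s=u-q_s'.$$

It follows that

$$\chi'=A_1,\qquad \frac{\chi e^{su}}{G_s}=1-\frac{A_1}{A_0},\qquad s\chi=1-A_0.$$

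If $s\le0$, the function $\tau\mapsto e^{-su\tau}$ is nondecreasing and at least 1. So $A_1\ge A_0/2$ and $A_0-A_1\ge1/2$, which gives

$$B=1-(A_0-A_1)+(p-1)\Big(1-\frac{A_1}{A_0}\Big)\le\frac p2.$$

If $s>0$, this function is decreasing and at most 1. So $A_1\le A_0/2$, and

$$\frac{A_0^2}{2}=\int_0^1e^{-su\tau}\int_0^\tau e^{-su\tau'}d\tau'\,d\tau\le A_1.$$

Therefore

$$B\le\frac{A_0}2+(p-1)\Big(1-\frac{A_0}2\Big)+\Big(1-\frac p2\Big)(1-A_0)=\frac p2.$$

The last assertion follows from (9) with $a=y=0$ and $w=1$. □

For a nondecreasing function $k$ on $[0,\infty)$ taking finitely many values, define

$$w(x)=\exp\int_0^xk(u)\,du,\qquad y(x)=\int_0^xw(u)\,du,$$

$$F(k)=\int_0^\infty p\,y(x)^{p-1}w(x)\,\bar\Phi(x+ck(x))\,dx.$$

If $k\equiv s$, then $F(k)=R(s)$. The next lemma is the main step.

**Lemma 3.** *If $c\ge p/2$ and $k\ge t$, then $F(k)\le\sup_{s\ge t}R(s)$.*

*Proof.* Fix $N,T,X$. Consider the nondecreasing step functions with values in $[t,T]$ and with at most $N$ jumps, all in $[0,X]$. The functional $F$ is continuous in the values and the jump locations, so it attains its maximum on this set. It suffices to show that a maximizer $k$ is constant on $(0,\infty)$.

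Suppose that its last jump is at $a>0$, from the value $r$ to the value $s>r$. Write $y=y(a)$, $w=w(a)$ and $b=a+cs$. Then

$$F(k)=\int_0^ap\,y(x)^{p-1}w(x)\bar\Phi(x+ck(x))\,dx+H(y,w,b,s).$$

A small decrease of $s$ or of $a$ keeps $k$ in the set considered. Hence

$$\frac{\partial F}{\partial s}=wD\ge0,\qquad\frac{\partial F}{\partial a}\ge0. \tag{10}$$

If $b>0$, then $b>cs_+$, and Lemma 2 contradicts (10). So $b\le0$, and therefore $s<0$.

Now $G_s$ is concave, so $\rho$ is log-concave on $[0,\infty)$. This implies $\rho(0)\rho(u+v)\le\rho(u)\rho(v)$ for $u,v\ge0$. Moreover,

$$\int_0^xe^{su}G_s(x-u)\,du=\int_0^xve^{sv}\,dv=e^{sx}q_s(x).$$

Combining these facts with $D\ge0$, we get

$$\begin{aligned}c\rho(0)\int_0^\infty\rho(u)e^{su}du&\le\rho(0)\int_0^\infty\!\!\int_0^\infty\rho(u+v)e^{su}G_s(v)\,du\,dv\\&\le\int_0^\infty\rho(u)e^{su}du\int_0^\infty\rho(v)G_s(v)\,dv.\end{aligned}$$

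Thus

$$c\rho(0)\le\int_0^\infty\rho G_s\,du. \tag{11}$$

Next we differentiate in $a$. We have $dy/da=w$ and $dw/da=rw$. By (8),

$$H_y=\int_0^\infty\rho\,du-py^{p-1}\bar\Phi(b),\qquad H_w=\int_0^\infty\rho G_s\,du,\qquad H_b=-w\int_0^\infty\rho e^{su}du.$$

Since $e^{su}=1+sG_s(u)$, it follows that

$$\frac1w\frac{\partial F}{\partial a}=py^{p-1}\big[\bar\Phi(a+cr)-\bar\Phi(b)\big]-(s-r)\int_0^\infty\rho G_s\,du.$$

As $a+cr<b\le0$, the expression in brackets is strictly less than $c(s-r)\varphi(b)$. Therefore, by (11),

$$\frac1w\frac{\partial F}{\partial a}<(s-r)\Big[c\rho(0)-\int_0^\infty\rho G_s\,du\Big]\le0,$$

which contradicts (10). □

**Lemma 4.** *Let $c\ge p/2$. Then $R(t)+R(-t)\le m_p$ for all $t>0$ if and only if $c\le c_p$.*

*Proof.* Put $\lambda=2c-p\ge0$ and $\tau=t/2$. The condition $c\le c_p$ is equivalent to

$$\lambda(\lambda-2)\le\frac{2p-1}3. \tag{12}$$

From $G_{\pm t}(u)=e^{\pm\tau u}\sinh(\tau u)/\tau$ we obtain

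$$R(t)+R(-t)=e^{-(p+\lambda)^2\tau^2/2}N(\tau),$$

where

$$N(\tau)=2\int_0^\infty u^pf(\tau u)\varphi(u)\,du,\qquad f(v)=\Big(\frac{\sinh v}v\Big)^p\cosh\lambda v.$$

Here $N(0)=m_p$, and integration by parts gives

$$N'(\tau)=2\tau\int_0^\infty u^pf(\tau u)Q(\tau u)\varphi(u)\,du,\qquad Q(v)=\frac{f''(v)+pf'(v)/v}{f(v)}. \tag{13}$$

Let $\ell(v)=\coth v-1/v$. Using $f'/f=p\ell+\lambda\tanh\lambda v$ and $\ell'=1-\ell^2-2\ell/v$, we find

$$\frac{Q(v)-(p+\lambda)^2}{p}=\Big[\lambda\Big(2\ell+\frac1v\Big)\tanh\lambda v-2\lambda\Big]-\Big[(p-1)\ell'+\frac{p\ell}v\Big]. \tag{14}$$

As $v\to0$, the right-hand side tends to $\lambda(\lambda-2)-(2p-1)/3$. If (12) fails, then (13) gives $N'(\tau)>(p+\lambda)^2\tau N(\tau)$ for small $\tau>0$. Hence $R(t)+R(-t)>m_p$ for small $t$.

Now assume (12). By (13), it is enough to show that (14) is nonpositive for all $v>0$. Let $h(v)=2v/\sinh2v$. We have

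$$\ell'(v)=\frac{\sinh^2v-v^2}{v^2\sinh^2v}\ge\frac{v^2}{3\sinh^2v}\ge\frac{h(v)}3.$$

Since $h$ decreases and $\ell(0+)=0$, also $\ell(v)/v\ge h(v)/3$. So the second bracket in (14) is at least $(2p-1)h(v)/3$.

For the first bracket, note that

$$2\coth2v-\Big(2\ell+\frac1v\Big)=\frac1v-\frac2{\sinh2v}\ge0.$$

This bracket is therefore at most

$$2\lambda(\tanh\lambda v\,\coth2v-1)=\frac{2\lambda\sinh((\lambda-2)v)}{\cosh\lambda v\,\sinh2v}\le\lambda(\lambda-2)_+\,h(v).$$

By (12), the expression (14) is nonpositive. □

*Proof of Theorem 1.* Replace $g$ by

$$y(x)=\frac{g(\mu+\sigma x)-g(\mu)}{\sigma g'(\mu)}.$$

This reduces the problem to $\mu=0$, $\sigma=1$, $y(0)=0$ and $y'=e^\psi$ with $\psi(0)=0$. For $x\in I$, convexity shows that $\hat\mu_c>x$ if and only if $\xi>x+c\psi'(x)$. Hence

$$\mathbf E\,[y(\hat\mu_c)]_+^p=\int_{I\cap(0,\infty)}p\,y(x)^{p-1}y'(x)\,\bar\Phi(x+c\psi'(x))\,dx. \tag{15}$$

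The negative part is given by the same formula for the function $-y(-x)$.

Let $\psi_n$ be the maximum of supporting lines of $\psi$ at the first $n$ points of a dense sequence in $I$ that starts with 0. Then $\psi_n\uparrow\psi$ on $I$, and $\psi_n'\to\psi'$ almost everywhere. By (15) and Fatou's lemma, it suffices to prove (6) when $I=\mathbb R$ and $\psi$ has finitely many linear pieces.

In that case the risk equals $F(k_1)+F(k_2)$, where $k_1(x)=\psi'(x)$ and $k_2(x)=-\psi'(-x)$. If $t$ is a subgradient of $\psi$ at 0, then $k_1\ge t$ and $k_2\ge-t$ on $(0,\infty)$. By symmetry we may take $t\ge0$. Under (7), Lemmas 2–4 give

$$F(k_1)+F(k_2)\le R(t)+\sup_{0\le s\le t}R(-s)\le\sup_{0\le s\le t}[R(s)+R(-s)]\le m_p.$$

This proves (6).

Conversely, if $c>c_p$, take $\psi(x)=tx$. The risk at 0 is $R(t)+R(-t)$, which exceeds $m_p$ for some $t$ by Lemma 4. If $c<p/2$, take $\psi(x)=t|x|$ with small $t>0$. The risk at 0 is $2R(t)$. It exceeds $2R(0)=m_p$ because

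$$R'(0)=\Big(\frac p2-c\Big)\int_0^\infty u^{p+1}\varphi(u)\,du>0.\qquad\square$$

**Example.** For $g(\mu)=\log\mu$, the estimator (5) is

$$\hat g_c(z)=\log(\sigma\sqrt c)+\operatorname{arsinh}\frac{z}{2\sigma\sqrt c}.$$

Up to an affine map, this is the "asinh magnitude" used in astronomical photometry [14]. For $1\le c\le(3+\sqrt2)/2$, its mean square error is at most $\sigma^2/\mu^2$ for every $\mu>0$. By Lemma 1, no estimator has a smaller constant.

### 2.2. Strong-Minimax Estimation

The following definition agrees with those of [7] for $1/\mu$ and $1/\mu^2$.

**Definition 2.** An estimator $\hat g$ of a positive function $g$ is *strong-minimax* if

$$\sup_{\mu\in I}\frac{\mathbf E_\mu[\hat g(z)-g(\mu)]^2}{g'(\mu)^2}=\sigma^2\qquad\text{and}\qquad\sup_{\mu\in I}\frac{\mathbf E_\mu\hat g(z)^2}{g(\mu)^2}=1.$$

Let $\mathcal G_+$ be the set of positive decreasing functions in $\mathcal G$ with $I=(0,\infty)$.

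**Theorem 2.** *Let $g\in\mathcal G_+$. Then $\hat g_c$ satisfies (4) for every $c\ge1$. If in addition $\psi'(\mu)\to0$ as $\mu\to\infty$, then $\hat g_c$ is strong-minimax for $1\le c\le(3+\sqrt2)/2$.*

*Proof.* After an affine change of variable, we may assume that $\sigma=1$, $\mu=0$, and that $g$ increases on an interval $I\supset(-\infty,0]$. By Minkowski's inequality, we may also assume $g(-\infty)=0$. Since $e^\psi$ is integrable at $-\infty$ and $\psi$ is convex, $\psi'>0$. As in (15),

$$\mathbf E\hat g_c^2=\int_I2g(x)g'(x)\,\bar\Phi(x+c\psi'(x))\,dx.$$

This decreases in $c$, so we take $c=1$. Approximate $\psi$ by $\psi_n$ as before, and note that $\int_{-\infty}^xe^{\psi_n}\uparrow g(x)$. By Fatou's lemma, we may assume that $I=\mathbb R$ and that $\psi$ has finitely many linear pieces, all of positive slope.

Let $\Delta=\mathbf E\hat g_1^2-g(0)^2$. If $\psi$ is linear with slope $s$, then $\hat\mu_1=\xi-s$ and $\Delta=0$. Otherwise, let $a$ be the last break point and $s$ the last slope. We show that $\partial\Delta/\partial s\le0$. Lowering $s$ to the preceding slope then removes a break point without decreasing $\Delta$, and $\Delta\le0$ follows by induction.

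Put $y=g(a)$ and $w=g'(a)$. By (9) with $p=2$,

$$\frac{\partial}{\partial s}\mathbf E\hat g_1^2=2w\int_0^\infty[y+wG_s(u)]e^{su}[q_s(u)-1]\varphi(a+s+u)\,du.$$

If $a\ge0$, this is nonpositive by Lemma 2, while $g(0)$ does not depend on $s$.

If $a=-\alpha<0$, then

$$\frac{\partial}{\partial s}g(0)^2=2w[y+wG_s(\alpha)]e^{s\alpha}q_s(\alpha).$$

All slopes to the left of $a$ are at most $s$, so $y\ge w/s$. Thus $y+wG_s(u)$ is a nonnegative combination of $1$ and $e^{su}$. It is therefore enough to prove, for $j=1,2$, that

$$J_j\stackrel{\rm def}{=}\int_0^\infty e^{js(u-\alpha)}[q_s(u)-1]\varphi(u-\alpha+s)\,du\le q_s(\alpha).$$

For $j=1$, use $e^{sx}\varphi(x+s)=e^{-s^2/2}\varphi(x)$. The function $u\mapsto q_s(u_+)$ has a 1-Lipschitz derivative, so $\mathbf Eq_s((\alpha+\xi)_+)\le q_s(\alpha)+1/2$. Hence

$$J_1=e^{-s^2/2}\big[\mathbf Eq_s((\alpha+\xi)_+)-\mathbf P\{\alpha+\xi>0\}\big]\le q_s(\alpha).$$

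For $j=2$, use $e^{2sx}\varphi(x+s)=\varphi(x-s)$ and $q_s\ge0$ on $\mathbb R$. These give

$$J_2\le\mathbf Eq_s(\alpha+s+\xi)-1+\bar\Phi(\alpha+s)=q_s(\alpha)-e^{-s\alpha}\,\frac{1-e^{-s^2/2}}{s^2}+\bar\Phi(\alpha+s).$$

This is at most $q_s(\alpha)$, because

$$\bar\Phi(\alpha+s)\le\frac12e^{-s\alpha-s^2/2}\le e^{-s\alpha}\,\frac{1-e^{-s^2/2}}{s^2}.$$

So (4) is proved.

We return to the original variable and suppose that $\psi'(\mu)\to0$. The first equality in Definition 2 follows from Theorem 1 and Lemma 1. Convexity of $\psi$ gives $g(\mu)\ge\int_\mu^\infty e^\psi\ge|g'(\mu)/\psi'(\mu)|$. Thus $g'/g\to0$, and (2) implies that $\hat g_c/g(\mu)\to1$ in mean square as $\mu\to\infty$. Together with (4), this gives the second equality. □

**Corollary 1.** *For every $s>0$, the estimator*

$$\Big(\frac z2+\sqrt{\frac{z^2}4+\beta\sigma^2}\Big)^{-s},\qquad s+1\le\beta\le\frac{3+\sqrt2}2(s+1),$$

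*is strong-minimax for $\mu^{-s}$.*

*Proof.* Here $\psi(\mu)=\log s-(s+1)\log\mu$. Apply Theorem 2 with $\beta=c(s+1)$. □

The cases $s=1$ and $s=2$ prove Lemmas 3 and 5 of [7] analytically. For an individual power, the valid range of $\beta$ may be wider.

Golubev and Zimolo observe that a wide range of $\beta$ is valuable when $\sigma$ is known only approximately. For the class $\mathcal G_+$, no method tolerates more uncertainty about $\sigma$ than (5) does.

**Theorem 3.** *Let $0<\sigma_1\le\sigma_2$. The following are equivalent:*

- *for each $g\in\mathcal G_+$, a single estimator satisfies (2) and (4) for all $\sigma\in[\sigma_1,\sigma_2]$;*
- *$\sigma_2^2/\sigma_1^2\le(3+\sqrt2)/2$.*

*Proof.* The estimator (5) depends on $c$ and $\sigma$ only through $c\sigma^2$. If the second statement holds, take $c\sigma^2=\sigma_2^2$ and apply Theorems 1 and 2.

Now let $\kappa=\sigma_2^2/\sigma_1^2>(3+\sqrt2)/2$. Suppose that $\tilde g$ is a suitable estimator for $g(\mu)=e^{-t\mu}$. Put $\zeta(z)=\tilde g(z)e^{tz}$ and $\tau=t^2\sigma_1^2$, and let $\varphi_i$ be the $N(0,\sigma_i^2)$ density. For all $\mu>0$,

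$$\int[\zeta(\mu+u)e^{-tu}-1]^2\varphi_1(u)\,du\le\tau,\qquad\int\zeta(\mu+u)^2e^{-2tu}\varphi_2(u)\,du\le1.$$

Integrate both inequalities over $0<\mu<M^2+2M$, and keep only the region where $|u|\le M$ and $M<\mu+u<M^2+M$. Let $A_M$ be the mean of $\zeta$ over $(M,M^2+M)$. Jensen's inequality gives

$$\int_{-M}^M[A_Me^{-tu}-1]^2\varphi_1(u)\,du\le\tau\Big(1+\frac2M\Big),\qquad A_M^2\int_{-M}^Me^{-2tu}\varphi_2(u)\,du\le1+\frac2M.$$

So $A_M$ has a limit point $A$ as $M\to\infty$, and

$$A^2e^{2\tau}-2Ae^{\tau/2}+1\le\tau,\qquad A\le e^{-\kappa\tau}.$$

The quadratic on the left decreases for $A\le e^{-3\tau/2}$, and $\kappa>3/2$. Hence

$$\tau\ge e^{2(1-\kappa)\tau}-2e^{(1/2-\kappa)\tau}+1=\tau+\Big(\kappa^2-3\kappa+\frac74\Big)\tau^2+O(\tau^3).$$

The coefficient of $\tau^2$ is positive, so this fails for small $t$. □

### 2.3. Functions without Log-Convexity

Now let $g$ be any continuously differentiable function on $I$ with nonvanishing derivative. The best factor with which (2) can be achieved at all noise levels is $K(g)^2$, where

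$$K(g)=\sup_{\sigma>0}\,\inf_{\tilde g}\,\sup_{\mu\in I}\frac{\{\mathbf E_\mu[\tilde g(z)-g(\mu)]^2\}^{1/2}}{\sigma|g'(\mu)|}.$$

Theorem 1 gives $K(g)\le1$ on $\mathcal G$. We do not determine all functions with $K(g)\le1$. However, $K(g)$ can always be computed up to an absolute factor. Put

$$\Omega(g)=\sup\frac{|g(\nu)-g(\mu)|}{|g'(\nu)|\,|\nu-\mu|}\Big(1+\log\Big|\frac{g'(\nu)}{g'(\mu)}\Big|\Big)^{1/2},$$

where the supremum is over all $\mu\ne\nu$ in $I$ with $|g'(\nu)|\ge|g'(\mu)|$.

**Theorem 4.** *We have $\Omega(g)/3\le K(g)\le10\,\Omega(g)$.*

The lower bound uses the change of measure behind the constrained risk inequality of [2]. The upper bound intersects confidence intervals, an idea taken from [6].

*Proof.* For a pair $\mu,\nu$ as above, write $L=\log|g'(\nu)/g'(\mu)|\ge0$.

Let $K>K(g)$ and $\sigma=|\nu-\mu|/\sqrt{1+L}$. Choose $\tilde g$ whose root mean square error is at most $K\sigma|g'|$ everywhere. The likelihood ratio of $\nu$ to $\mu$ has second moment $e^{1+L}$ under $\mu$. By the Cauchy–Schwarz inequality,

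$$\begin{aligned}|g(\nu)-g(\mu)|&\le\mathbf E_\nu|\tilde g-g(\nu)|+\mathbf E_\nu|\tilde g-g(\mu)|\\&\le K\sigma|g'(\nu)|+K\sigma|g'(\mu)|e^{(1+L)/2}\le(1+\sqrt e)K\sigma|g'(\nu)|.\end{aligned}$$

Thus $\Omega(g)\le3K(g)$.

For the upper bound, assume $\Omega=\Omega(g)<\infty$ and fix $\sigma$ and $z$. For each $\mu\in I$, consider the closed interval with center $g(\mu)$ and radius

$$r_\mu(z)=8\Omega\sigma|g'(\mu)|\exp\frac{(z-\mu)^2}{8\sigma^2}.$$

We claim that any two of these intervals intersect. With $d=|\nu-\mu|/\sigma$, we have

$$|g(\nu)-g(\mu)|\le\Omega\sigma|g'(\nu)|\frac{d}{\sqrt{1+L}}.$$

If $d^2\le64(1+L)$, the right-hand side is at most $r_\nu$. Otherwise, since one of $\mu,\nu$ lies at distance at least $\sigma d/2$ from $z$,

$$r_\mu+r_\nu\ge8\Omega\sigma|g'(\nu)|e^{d^2/32-L}\ge8\Omega\sigma|g'(\nu)|e^{d^2/64}\ge\Omega\sigma|g'(\nu)|d.$$

This proves the claim.

The lower semicontinuous function $\tilde g(z)=\sup_\mu[g(\mu)-r_\mu(z)]$ therefore takes its value in all the intervals. Hence

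$$\mathbf E_\mu[\tilde g-g(\mu)]^2\le\mathbf E_\mu r_\mu(z)^2=64\sqrt2\,\Omega^2\sigma^2g'(\mu)^2,$$

and $64\sqrt2<100$. □

**Example.** Let $g(\mu)=\mu^s$ on $(0,\infty)$, with $s\ne0$. If $s\le1$, then $K(g)=1$ by Theorem 1 and Lemma 1. If $s>1$, letting $\mu\to0$ gives $\Omega(g)=\infty$, so $K(g)=\infty$. In particular, log-convexity in Theorem 1 cannot be weakened to convexity of $|g'|^\gamma$ for any $\gamma>0$, even with another estimator and a larger constant.

### 2.4. Inversion with a Nonlinear Nuisance Design

We return to Model (3) and consider the projection estimate

$$\hat\theta_k=\mathbf 1\{k\le W\}\,\hat g_c(z_k)Y_k,\qquad g=1/b.$$

**Corollary 2.** *Let $1/b\in\mathcal G_+$ and $1\le c\le(3+\sqrt2)/2$. Then for all $\theta$, all $\mu_k>0$ and all noise levels,*

$$\mathbf E\|\hat\theta-\theta\|^2\le\sum_{k>W}\theta_k^2+\sum_{k\le W}\frac{\epsilon^2+\sigma^2\theta_k^2b'(\mu_k)^2}{b(\mu_k)^2}.$$

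*Proof.* We use the risk decomposition from [7]. Put $\zeta_k=b(\mu_k)\hat g_c(z_k)$. For $k\le W$, independence gives

$$\mathbf E(\hat\theta_k-\theta_k)^2=\theta_k^2\,\mathbf E(\zeta_k-1)^2+\frac{\epsilon^2}{b(\mu_k)^2}\,\mathbf E\zeta_k^2.$$

Apply (2) to the first term and (4) to the second. □

Each summand with $k\le W$ is the Cramér–Rao bound for $\theta_k$ with $\mu_k$ as a nuisance parameter. The assumption on $b$ holds for every positive power of a nonconstant Bernstein function, since $1/b$ is then completely monotone. Examples are $\mu^s$ for any $s>0$, $\log(1+\mu)$ and $1-e^{-\mu}$.
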